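\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dep}{\mathord{=}}
\newcommand{\E}{\mathbb{E}}

\title{A sharp threshold for reasoning about\\ approximate dependence and exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
An approximate atom holds in a finite team if the corresponding exact atom holds after a given fraction of the rows is removed. We determine how accurately one can infer an approximate exclusion atom from a finite set of approximate dependence and exclusion atoms. Let $0<p\leq p'<1$ be rational. We show that there is an effective method that certifies all exclusion consequences with approximation $p$, and only consequences with approximation $p'$, if and only if $p'\geq\min\{\frac{3p}{2},\frac{1+p}{2}\}$. In particular, the least implied approximation can be computed within a factor of $\frac32$, and within no smaller factor, whatever the running time. No sound and effective proof system is therefore complete for these consequences, even up to a factor below $\frac32$. The lower bound is obtained by gap amplification from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
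\bigbreak
\noindent\textbf{Keywords.} Team semantics, Approximate exclusion, Approximate functional dependency, Implication problem, Undecidability.

\section{Introduction}

In team semantics, which goes back to Hodges \cite{Hodges} and V\"a\"an\"anen \cite{Vaananen07}, a formula is evaluated in a set of assignments, and database dependencies become atomic formulas. Two basic examples are dependence atoms, which express functional dependencies, and Galliani's exclusion atoms \cite{Galliani}, which express the exclusion dependencies of Casanova and Vidal \cite{CV}. A violation of either atom is visible in at most two rows, so their joint implication problem is decidable.

Real data often satisfies a dependency only after some rows have been discarded. Kivinen and Mannila \cite{KM} used the fraction of discarded rows to measure the error of a functional dependency, and V\"a\"an\"anen \cite{Vaananen17} proposed rules for the resulting atoms. H\"aggblom \cite{H24} introduced the approximate exclusion atoms $x|_p y$ and proposed rules and an algorithm for consequences with $p<\frac12$. That paper is our starting point. Approximate inclusion was treated later in \cite{H25}. Recently Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{FHHH} showed that V\"a\"an\"anen's rules are incomplete: in their example the rules give the approximation $\frac{6}{16}$, although $\frac{5}{16}$ is implied. The rules for approximate exclusion also miss some consequences, as we note in Remark \ref{rem:rules}.

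A proof system that slightly overestimates the error would still be useful. We therefore ask how small the overestimate can be made, when the assumptions are finitely many approximate dependence and exclusion atoms and the consequence is an approximate exclusion atom. The answer is given by the function
\[
f(p)=\min\Big\{\frac{3p}{2},\frac{1+p}{2}\Big\}.
\]
There is an algorithm that soundly infers $x|_{f(p)}y$ whenever $x|_p y$ is implied. For rationals $0<p\leq p'<f(p)$, no sound and effective proof system infers $x|_{p'}y$ whenever $x|_p y$ is implied (Theorem \ref{thm:main}). The negative result thus covers arbitrarily small positive approximations.

This is stronger than undecidability of the implication problem, which is compatible with the optimal bound being computable to any precision. Linear inequalities between graph densities are an example of the latter situation \cite{HN}. The result also differs from the undecidability of functional and inclusion dependencies \cite{ChV,Mitchell}, which already holds for exact implication. Approximate implication under information-theoretic error measures is studied by Kenig and Suciu \cite{KS}.

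The algorithm, given in Section \ref{sec:atoms}, searches through counterexamples that are assembled from violating pairs of rows, like those in \cite{H24}. The lower bound has three steps. In Section \ref{sec:sorts} we use approximate constancy atoms to divide the rows of a team into finitely many sorts. In Section \ref{sec:tests} we express the subgroup tests of \cite{BCLV,BCV} by dependencies between sorted rows. The undecidability theorem for these tests is the only deep result that we quote. It supplies a small gap that depends on the instance, and in Section \ref{sec:amp} we amplify this gap to almost the whole interval between $\frac12$ and $\frac34$. Section \ref{sec:main} combines the steps.

In database terms, the results concern functional and exclusion dependencies on a single relation, with error measured by tuple deletions.

\section{Approximate dependence and exclusion atoms}\label{sec:atoms}

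Fix infinite sets $\mathcal V$ of variables and $M$ of values. A \emph{team} is a finite set of assignments $s:\mathcal V\to M$, which we call \emph{rows}. The letters $x,y,u,v$ stand for finite tuples of variables. Only finitely many variables matter at a time, so we can \emph{repeat} a row by changing the value of an unused variable. The exact atoms are interpreted by
\begin{align*}
T\models \dep(x,y)&\iff s(x)=s'(x)\text{ implies }s(y)=s'(y)\text{ for all }s,s'\in T,\\
T\models x|y&\iff s(x)\neq s'(y)\text{ for all }s,s'\in T,
\end{align*}
where $|x|=|y|$ in the second line. A dependence atom with empty $x$ is a \emph{constancy atom}, written $\dep(y)$.

\begin{definition}[\cite{Vaananen17,H24}]
Let $0\leq p\leq 1$. A team $T$ satisfies $\dep_p(x,y)$, respectively $x|_p y$, if some subteam obtained by removing at most $p|T|$ rows satisfies $\dep(x,y)$, respectively $x|y$.
\end{definition}

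Throughout, $\Sigma$ is a finite set of such atoms with rational approximations, and $\Sigma\models x|_p y$ means that every team satisfying $\Sigma$ satisfies $x|_p y$.

Given $x$ and $y$, a set $U$ of value tuples \emph{cuts} the row $s$ if $s(x)\in U$ and $s(y)\notin U$. A team satisfies $x|y$ exactly when one set cuts all its rows. Hence $T\models x|_p y$ if and only if some set cuts at least $(1-p)|T|$ rows. The usual random cut gives the following bound.

\begin{lemma}\label{lem:quarter}
If $s(x)\neq s(y)$ for all $s\in T$, then $T\models x|_{3/4}\,y$.
\end{lemma}
\begin{proof}
Put each tuple into $U$ independently with probability $\frac12$. Each row is cut with probability $\frac14$.
\end{proof}

\begin{remark}\label{rem:rules}
For single variables $u,v,z,z'$ we have
\[
\{\,uv|vu,\ \ z|_{2/5}\,z'\,\}\models uzz'z\,|_{3/10}\,vzzz'.
\]
Indeed, all rows involved in a violation of the consequence satisfy $z=z'$. Such rows form at most $\frac25$ of the team, and Lemma \ref{lem:quarter} applies to them. The first assumption alone allows the two-row team with values $(1,2,0,0)$ and $(2,3,0,0)$ for $uvzz'$. The second alone allows all four variables to be equal in $\frac25$ of the rows. So neither assumption suffices. As each rule in \cite{H24} has at most one premise, the completeness theorem stated there for $p<\frac12$ fails when variables may be repeated. We do not use that theorem.
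\end{remark}

The next proof uses half-integral vertex covers in the manner of Nemhauser and Trotter \cite{NT} and Hochbaum \cite{Hochbaum}.

\begin{theorem}[Upper bound]\label{thm:upper}
From $\Sigma$, $x$ and $y$ one can compute a rational $m\in[0,1]$ such that
\begin{enumerate}[label=(\roman*)]
\item if $\Sigma\models x|_p y$, then $m\leq p$;
\item $\Sigma\models x|_{f(m)}y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q_\sigma$ be the approximation of $\sigma\in\Sigma$. A \emph{scheme} consists of disjoint teams $B_1,\dots,B_h$ of one or two rows each, called blocks, and for each $\sigma\in\Sigma$ a set $R_\sigma$ of rows whose removal from $\bigcup_jB_j$ makes the exact version of $\sigma$ true. Its \emph{value} is the maximum of $\sum\{w_j: B_j\not\models x|y\}$ subject to
\[
w_j\geq0,\qquad \sum_jw_j|B_j|=1,\qquad \sum_jw_j|B_j\cap R_\sigma|\leq q_\sigma\quad(\sigma\in\Sigma),
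\]
or $0$ if these constraints have no solution. Let $m$ be the supremum of the values. An optimal basic solution has at most $|\Sigma|+1$ nonzero weights, and the other blocks can be dropped because the exact atoms are downward closed. Schemes of this size have finitely many equality patterns on the variables of $\Sigma$, $x$ and $y$. So $m$ is rational, attained and computable.

(i) Suppose $m>0$, and take an optimal scheme with rational weights and a common denominator $n$. The team with $nw_j$ copies of each $B_j$ has $n$ rows and satisfies $\Sigma$. It contains $nm$ disjoint subteams violating $x|y$, so $m\leq p$.

(ii) Let $T\models\Sigma$ be nonempty, and let $L=\{s\in T:s(x)=s(y)\}$. Form a bipartite graph on $(T\setminus L)\times\{1,2\}$ by joining $(s,1)$ to $(s',2)$ whenever $\{s,s'\}\not\models x|y$. By K\H{o}nig's theorem it has a vertex cover $C$ and a matching of size $|C|$. View $T\times\{1,2\}$ as $T$ with every row doubled. Its partition into the matched pairs and singletons, with equal weights, shows that $m|T|\geq|L|+\frac12|C|$.

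Let $T_j$ consist of the rows of $T\setminus L$ with exactly $j$ copies in $C$. The two rows of a violating pair in $T\setminus L$ have at least two copies in $C$ between them. So once $L\cup T_2$ is removed, all violations lie within $T_1$, where Lemma \ref{lem:quarter} applies. With $n_2=|L\cup T_2|$ and $n_1=|T_1|$, it suffices to remove $n_2+\frac34n_1$ rows. This is at most $f(m)|T|$, since $n_2+\frac12n_1\leq m|T|$ and $n_2+n_1\leq|T|$.
\end{proof}

\section{Sorted teams}\label{sec:sorts}

For the lower bound we need dependencies that apply only to rows of specified kinds. We introduce them here and then simulate them by approximate atoms.

\begin{definition}
A \emph{specification} $\Phi$ consists of a finite set $K$ of \emph{sorts} and finitely many conditions of the forms below. A \emph{model} of $\Phi$ is a team with a sort attached to each row, such that all the conditions hold.
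\begin{enumerate}[align=left]
\item[(S1)] $[Z]\,u\to v$, where $Z\subseteq K$: any two rows that have sorts in $Z$ and agree on $u$ also agree on $v$. The tuple $u$ may be empty.
\item[(S2)] $u\to F$, where $F$ is a function on $K$: if rows of sorts $\tau$ and $\tau'$ agree on $u$, then $F(\tau)=F(\tau')$.
\end{enumerate}
\end{definition}

Removing or repeating rows in a model gives a model. Fix a specification $\Phi$ and an atom $x|y$, where $x$ begins with $b$ and $y$ begins with $b'$, for disjoint nonempty tuples $b,b'$ of equal length. A model is \emph{clean} if it satisfies $bb'|b'b$. In particular, $s(b)\neq s(b')$ for each of its rows $s$.

Take new variables $z_*$ and $z_\tau,\hat z_\tau$ for $\tau\in K$. Let $z$ list all the $z_\tau$. For $Z\subseteq K$, let $z[Z]$ and $\hat z[Z]$ list the variables $z_\tau$ and $\hat z_\tau$ with $\tau\notin Z$. Given rationals $q=(q_\tau)_{\tau\in K}$ and $\beta$ in $[0,1]$, let $\Sigma(q,\beta)$ consist of:
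\begin{enumerate}[align=left]
\item[(P1)] $\dep_{q_\tau}(\hat z_\tau)$ and $\dep(\hat z_\tau,z_\tau)$, for $\tau\in K$;
\item[(P2)] $\dep(z_*\,z[\{\tau\}],\,z_\tau)$, for $\tau\in K$;
\item[(P3)] $\dep(z,bb')$;
\item[(P4)] $\dep(z_*\,\hat z[Z]\,u,\,v)$, for each condition $[Z]\,u\to v$;
\item[(P5)] $\dep(z_*\,\hat z[\{\tau,\tau'\}]\,u,\,z_\tau)$, for each condition $u\to F$ and all $\tau,\tau'$ with $F(\tau)\neq F(\tau')$;
\item[(P6)] $bb'|_\beta\, b'b$.
\end{enumerate}
The intention is that a row of sort $\tau$ is an exception to the constancy atom for $\tau$ only. A row can escape the conditions by being an exception to two constancy atoms. It then uses twice as much of the permitted error, which will not pay off.

\begin{lemma}\label{lem:sorts}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\frac12\leq r\leq1$, and suppose that every clean model of $\Phi$ satisfies $x|_r y$. Then $\Sigma(q,\beta)\models z_*x|_p\,z_*y$ whenever $\beta+r\sum_\tau q_\tau\leq p\leq1$.
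\item Let $T_0\not\models x|_r y$ be a clean model in which rows of the same sort agree on $bb'$. Let $0<\alpha<1$ be rational and $\beta\in\{0,1-\alpha\}$. Suppose that each $q_\tau$ is at least $\alpha$ times the fraction of rows of sort $\tau$ in $T_0$. Then $\Sigma(q,\beta)\not\models z_*x|_{\beta+\alpha r}\,z_*y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $T\models\Sigma(q,\beta)$. By (P1) there are sets $R_\tau$ of at most $q_\tau|T|$ rows outside which $\hat z_\tau$ and $z_\tau$ are constant. Write $0_\tau$ for this value of $z_\tau$, chosen arbitrarily if $R_\tau=T$. Remove at most $\beta|T|$ rows so that $bb'|b'b$ holds.

Call a remaining row \emph{wild} if it lies in at least two sets $R_\tau$. Call it \emph{idle} if it is not wild and has $z_\tau=0_\tau$ for all $\tau$. Any other remaining row lies in exactly one $R_\tau$ and has $z_\tau\neq0_\tau$, and we give it the sort $\tau$. If there are $n_2$ wild rows and $n_1$ sorted rows, then $2n_2+n_1\leq|T|\sum_\tau q_\tau$.

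All idle rows agree on $bb'$ by (P3), and their values for $b$ and $b'$ differ. An idle row and a row of sort $\tau$ agree on $z[\{\tau\}]$ and differ on $z_\tau$, so they differ on $z_*$ by (P2). Hence, once the wild rows are removed, every violation of $z_*x|z_*y$ lies in a class of sorted rows with a common value of $z_*$.

Rows with sorts in $Z$ agree on $\hat z[Z]$, and rows of distinct sorts $\tau,\tau'$ differ on $z_\tau$. So (P4) and (P5) make each class a clean model of $\Phi$, and it suffices to remove a fraction $r$ of each class. Since $2r\geq1$, the total number of removed rows is at most
\[
\beta|T|+n_2+rn_1\leq\beta|T|+r(2n_2+n_1)\leq p|T|.
\]

(ii) We build a team in which a fraction $\alpha$ of the rows are \emph{active} and the rest are \emph{idle}. The active rows are equally many copies of each row of $T_0$. An active row of sort $\tau$ has $z_*=z_\tau=1$, a nonzero value of $\hat z_\tau$ that occurs in no other row, and value $0$ for the other new variables. The idle rows are copies of one row in which all new variables are $0$. The old variables take values in this row that do not occur in the active rows. These values are pairwise distinct if $\beta=0$, and all equal if $\beta=1-\alpha$.

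The atoms (P1)--(P3) hold by construction. Two distinct rows that agree on $z_*\,\hat z[Z]$ are either both idle, or both active with sorts in $Z$. This gives (P4) and (P5). The atom (P6) holds exactly if $\beta=0$, and after removal of the idle rows otherwise. To satisfy $z_*x|z_*y$ we must remove more than a fraction $r$ of the active rows, and also all idle rows if $\beta=1-\alpha$.
\end{proof}

\section{Subgroup tests}\label{sec:tests}

A \emph{test} consists of a finite set $\Gamma$ of generators, a finite set $B$ of words in the generators and their inverses, and a family $\mathcal A$ of subsets of $B$. A \emph{finite action} assigns to each generator a permutation of a nonempty finite set $\Omega$. A point $\omega\in\Omega$ is \emph{accepted} if $\{w\in B: w\text{ fixes }\omega\}\in\mathcal A$, and \emph{rejected} otherwise.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}]\label{thm:bclv}
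From a Turing machine $\mathcal M$ one can compute a test and a rational $0<\lambda\leq1$ with the following properties. If $\mathcal M$ halts, then there is a finite action in which every point is accepted. If $\mathcal M$ does not halt, then in every finite action at least a fraction $\lambda$ of the points are rejected.
\end{theorem}

This is Theorem 1.1 of \cite{BCV} combined with Main Theorem II of \cite[Section 7]{BCLV}. In those papers a test is a probability distribution over finitely many challenges of the above form. We accept a point when it passes all challenges of positive probability.

We translate tests into specifications. Suppose that the sorts of a specification, now called \emph{tiles}, each carry a letter from an alphabet $A$, and that $u,v$ are two single variables. A model $T$ defines a bipartite graph $G(T)$ on $M\times\{+,-\}$: a row $s$ whose tile has letter $a$ makes $(s(u),+)$ and $(s(v),-)$ \emph{$a$-neighbours} of each other.

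\begin{lemma}\label{lem:tiles}
From $\mathcal M$ one can compute such a specification $\Phi_0$, with $0\in A$ and $d=|A|\geq2$, and a rational $0<\delta\leq1$, so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every model $T$, each vertex $\xi$ of $G(T)$ has at most one $a$-neighbour. We denote it by $\xi a$.
\item If $\mathcal M$ halts, there are permutations $\sigma_a$, $a\in A$, of a nonempty finite set $\Omega\subseteq M$ such that $\sigma_0$ is the identity and the sum of the permutation matrices is symmetric. Moreover, some model contains, for all $\omega\in\Omega$ and $a\in A$, a row $s_{\omega,a}$ with letter $a$ in which $u=\omega$ and $v=\sigma_a(\omega)$.
\item If $\mathcal M$ does not halt, then for every model $T$ and every finitely supported probability distribution $\mu$ on the vertices of $G(T)$,
\[
\sum_{a\in A}\sum_\xi|\mu(\xi)-\mu(\xi a)|\geq\delta.
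\]
Here and below, a function has value $0$ at $\xi a$ if $\xi a$ does not exist.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the test from Theorem \ref{thm:bclv}. We may assume that $\Gamma$ and $B$ are nonempty and that words act from left to right. Let $A=\{0\}\cup\Gamma\cup\Gamma^{-1}$. For $w\in B$, obtain the word $\hat w$ over $A$ by replacing each generator $g$ by $g0$ and each $g^{-1}$ by $0g$. Let $n\geq1$ bound the lengths of these words.

Fix a set of $d^{n+2}$ colours. A \emph{chart} $L$ assigns a colour to each word over $A$ of length at most $n$. The colour of the chart is $L(\varnothing)$, where $\varnothing$ is the empty word. A tile with letter $a$ is a triple $(a,L,L')$, where the charts $L,L'$ satisfy
\[
L(aw)=L'(w)\ \text{ and }\ L'(aw)=L(w)\ \text{ for }|w|<n,\qquad \{w\in B:L(\hat w)=L(\varnothing)\}\in\mathcal A.
\]
Let $Z_a$ be the set of tiles with letter $a$. For each set $Q$ of at most $n+1$ colours take a new variable $r_Q$. Let $Z_Q$ be the set of tiles with $L(\varnothing),L'(\varnothing)\in Q$, and $Z_{Q,\kappa}$ its subset with $L(\varnothing)=\kappa$. The conditions are, for all $a$, $Q$ and $\kappa\in Q$:
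\begin{enumerate}[align=left]
\item[(T1)] $u\to L$ and $v\to L'$, where $L,L'$ are regarded as functions of the tile;
\item[(T2)] $[Z_a]\,u\to v$ and $[Z_a]\,v\to u$;
\item[(T3)] $[Z_Q]\,u\to r_Q$, $\ [Z_Q]\,v\to r_Q$ and $[Z_{Q,\kappa}]\,r_Q\to u$.
\end{enumerate}
Item (i) is immediate from (T2).

(ii) Take an action on $\Omega$ in which all points are accepted. It defines $\sigma_a$ for $a\neq0$, with $\sigma_{g^{-1}}=\sigma_g^{-1}$. Join $(\omega,+)$ to $(\sigma_a(\omega),-)$ by an edge with letter $a$, for all $\omega$ and $a$. The walk from $(\omega,+)$ along $\hat w$ is closed exactly when $w$ fixes $\omega$.

Colour this graph greedily so that distinct vertices at distance at most $n+1$ get different colours. The chart of a vertex maps a word to the colour at the end of the walk along that word. Give $s_{\omega,a}$ the triple formed by $a$ and the charts of the two ends of its edge. This is a tile because $\omega$ is accepted, and (T1) and (T2) hold.

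In the subgraph induced by the colours in $Q$, no component repeats a colour. Otherwise a shortest path in this subgraph joining two distinct vertices of equal colour would have length at most $|Q|\leq n+1$. So (T3) holds if $r_Q$ names the component containing the edge, for rows with a tile in $Z_Q$.

(iii) Let $Y$ be a nonempty finite set of vertices. Call $\xi\in Y$ a \emph{boundary vertex} if some $\xi a$ is missing or outside $Y$, and let $j$ be the number of boundary vertices. The edges with letter $0$ show that the two sides of $Y$ differ in size by at most $j$. Add at most $j$ new vertices to the graph induced on $Y$ to balance the sides, and extend the edges of each letter to a perfect matching. Let $g\in\Gamma$ act on the positive side $\Omega$ by following $g0$. Then $g^{-1}$ acts by following $0g$, and $|\Omega|\geq|Y|/2$.

Following a fixed word is an injective map. So for all but at most $2j(n+1)|B|$ points $\omega\in\Omega$, all the walks from $\omega$ along the words $\hat w$ avoid the boundary vertices and the new vertices. Consider such an $\omega$. Its walks lie in $G(T)$, and by (T1) each vertex on them has a well-defined chart. If $L$ is the chart of $\omega$, then $L(\hat w)$ is the colour of the chart at the end of the walk along $\hat w$. Thus $L(\hat w)=L(\varnothing)$ if the walk is closed.

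Conversely, suppose that $L(\hat w)=L(\varnothing)$, and let $Q$ be the set of colours on the walk. By (T3), all rows along the walk agree on $r_Q$, and so the first and the last agree on $u$. The walk is therefore closed. It now follows from the definition of a tile that $\omega$ is accepted.

Theorem \ref{thm:bclv} gives $2j(n+1)|B|\geq\lambda|Y|/2$. So $j\geq\delta|Y|$ for $\delta=\lambda/(4(n+1)|B|)$. Apply this to the sets $Y=\{\xi:\mu(\xi)>h\}$ and integrate over $h>0$. The values of $h$ for which $\xi$ is a boundary vertex have measure at most $\sum_a|\mu(\xi)-\mu(\xi a)|$, which proves (iii).
\end{proof}

\section{Amplification}\label{sec:amp}

Fix a rational $0<\varepsilon<\frac14$, a machine $\mathcal M$, and the corresponding $\Phi_0$, $A$, $d$ and $\delta$. We run many copies of $\Phi_0$ side by side, so that a row uses the letter $0$ in most copies. When $\mathcal M$ halts, this produces a graph with no large directed cut. When $\mathcal M$ does not halt, we show that the rows can only form a graph that branches rarely, and such a graph is almost bipartite.

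Products with independent noise in each coordinate are familiar from hardness of approximation \cite{KKMO}. We also use edge sampling as in \cite{Trevisan}, deletion of short cycles as in \cite{Erdos}, and removal of long induced paths as in \cite{GGH}.

We first choose the parameters. Let $\ell\geq1/\varepsilon$ be an odd integer and $D\geq1/\varepsilon^2$ an integer. Choose an integer $k\geq2$ so large that
\[
t=k\ell,\qquad\theta=\frac{\delta}{32td^2},\qquad\eta=2^{-k}
\]
satisfy
\begin{equation}\label{eq:k}
\eta\leq\theta^2\quad\text{and}\quad 8d(t+1)\sqrt{2\eta}\leq\delta\theta.
\end{equation}
This is possible because $t$ and $1/\theta$ are linear in $k$. Then choose $N$ so large that
\begin{equation}\label{eq:N}
(2t+2)(2D)^{2t+2}\Big(\frac1N+\frac{d}{\eta\sqrt N}\Big)\leq\frac\varepsilon2.
\end{equation}
All these numbers are computable from $\varepsilon$, $d$ and $\delta$.

Let $\pi$ be the distribution on $A$ with $\pi(a)=\theta$ for $a\neq0$. Note that $\pi(0)\geq\frac12$. Elements of $A^N$ are \emph{codewords}. We call two codewords $c,c'$ \emph{unrelated} if
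\[
\sum_{a,a'\in A}\Big|\frac{|\{i:c_i=a,\ c'_i=a'\}|}{N}-\pi(a)\pi(a')\Big|\leq\eta.
\]
No codeword is unrelated to itself, since $\pi(0)\theta>\eta$. If all letters of $c$ and $c'$ are drawn independently from $\pi$, the expectation of the sum is at most $\sum_{a,a'}\sqrt{\pi(a)\pi(a')/N}\leq d/\sqrt N$. So they fail to be unrelated with probability at most $d/(\eta\sqrt N)$.

A \emph{coded graph} is a finite directed multigraph with a codeword on each edge. Degrees, paths and cycles refer to the underlying undirected multigraph. A \emph{dart} is an edge with a sign: $+$ if it is traversed from tail to head, and $-$ if it is traversed backwards. Its \emph{label} is the pair of its codeword and its sign. A \emph{walk} is a sequence of consecutive darts, and its label is the sequence of their labels. It is \emph{reduced} if no dart is followed by its reverse.

\begin{definition}
A coded graph is \emph{tame} if any two distinct nonempty reduced walks of length at most $t+1$ from the same vertex have unrelated last codewords.

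A \emph{view} is a set of words of length at most $t+1$ over $A^N\times\{+,-\}$ that contains the empty word, and in which any two distinct nonempty words have unrelated last codewords. For a codeword $c$ and views $W,W'$, the triple $(c,W,W')$ \emph{fits} if, for all words $w$ with $|w|\leq t$,
\begin{itemize}
\item if $w\in W'$ does not begin with $(c,-)$, then $(c,+)w\in W$;
\item if $w\in W$ does not begin with $(c,+)$, then $(c,-)w\in W'$.
\end{itemize}
\end{definition}

A tame graph has no cycle of length at most $t$, and in particular no loops or parallel edges. Indeed, going once around such a cycle and one step further would repeat the first codeword.

We now define a specification $\Phi$. Its sorts are the tuples $(\tau_1,\dots,\tau_N,W,W')$, where the $\tau_i$ are tiles whose letters form a codeword $c$ such that $(c,W,W')$ fits. We take $N$ disjoint copies of the variables of $\Phi_0$, and write $u_i,v_i$ for the $i$th copies of $u,v$. We add variables $u_0,v_0$, and variables $b_X,b'_X$ for each view $X$. Let $b$ and $b'$ list the latter in the same order, and put
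\[
x=b\,u_0u_1\dots u_N,\qquad y=b'\,v_0v_1\dots v_N.
\]
The conditions of $\Phi$ are as follows.
\begin{enumerate}[align=left]
\item[(C1)] For $1\leq i\leq N$, the conditions of $\Phi_0$ hold for the $i$th copy of the variables and the tiles $\tau_i$.
\item[(C2)] $[Z_c]\,x\to y$ and $[Z_c]\,y\to x$ for each $c$, where $Z_c$ is the set of sorts with codeword $c$.
\item[(C3)] For each view $X$, two rows agree on $b_X$ if and only if both or neither have $W=X$. The same holds for $b'_X$ and $W'$.
\end{enumerate}
Each equivalence in (C3) is expressed by two conditions of the form (S1) with empty left side and one of the form (S2). By (C3), rows of the same sort agree on $bb'$.

\begin{lemma}[Halting case]\label{lem:halt}
If $\mathcal M$ halts, then some clean model of $\Phi$ does not satisfy $x|_{3/4-2\varepsilon}\,y$.
\end{lemma}
\begin{proof}
Take $\Omega$, $\sigma_a$ and $s_{\omega,a}$ from Lemma \ref{lem:tiles}(ii), and let $V=\Omega^N\times\{1,\dots,N\}$. We draw $D|V|$ edges independently. To draw one, choose its tail $(\omega,j)\in V$ uniformly, a codeword $c$ with letters drawn independently from $\pi$, and $j'\in\{1,\dots,N\}$ uniformly. Its head is $(\omega',j')$, where $\omega'_i=\sigma_{c_i}(\omega_i)$. For each fixed $c$, the head is also uniform in $V$.

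Let $U\subseteq V$, and let $\frac12+g(\omega)$ be the fraction of $j$ with $(\omega,j)\in U$. A random edge goes from $U$ to its complement with probability
\[
\E\big[(\tfrac12+g(\omega))(\tfrac12-g(\omega'))\big]=\tfrac14-\E[g(\omega)g(\omega')]\leq\tfrac14 .
\]
For the inequality, note that the matrix $\sum_a\pi(a)\sigma_a$ is symmetric, and positive semidefinite because $\pi(0)\geq\frac12$. Hence so is its $N$th tensor power. By Hoeffding's inequality, the probability that more than $(\frac14+\varepsilon)D|V|$ edges leave some $U$ is at most $2^{|V|}e^{-2\varepsilon^2D|V|}<\frac12$.

A \emph{defect} is a walk on $h$ distinct edges, $1\leq h\leq2t+2$, which either is closed, or has $h\geq2$ and first and last codewords that are not unrelated. There are at most $(2D|V|)^h$ sequences of $h$ darts on distinct edges. Conditionally on all codewords, each of them is a walk with probability $|V|^{1-h}$. If it is a walk, then it is closed with probability at most $1/N$, because of the last coordinate of its end. By \eqref{eq:N}, the expected number of defects is at most $\varepsilon|V|/2$.

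So some outcome has at most $\varepsilon|V|$ defects and at most $(\frac14+\varepsilon)D|V|$ edges leaving each $U$. Delete one edge from each defect and call the result $H$. The fraction of the edges of $H$ that leave any given set is at most
\begin{equation}\label{eq:cut}
\frac{1/4+\varepsilon}{1-\varepsilon}<\frac14+2\varepsilon.
\end{equation}
Two distinct nonempty reduced walks of length at most $t+1$ from one vertex of $H$ span a tree. Their last edges are distinct, and are the first and last edges of a path in this tree. As the path is not a defect, $H$ is tame.

For a vertex $o$, let $W(o)$ be the set of labels of the reduced walks of length at most $t+1$ from $o$. This is a view, and $(c,W(o),W(o'))$ fits for each edge from $o=(\omega,j)$ to $o'$ with codeword $c$. Turn this edge into a row with views $W(o)$ and $W(o')$ as follows. Its $i$th tile and its values on the $i$th copy of the variables are those of $s_{\omega_i,c_i}$. The variables $u_0$ and $v_0$ name $o$ and $o'$. The variables $b_{W(o)}$ and $b'_{W(o')}$ have value $1$, and the rest of $bb'$ has value $0$.

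The value of $x$ encodes the tail injectively, and the value of $y$ encodes the head in the same way. Conditions (C1) and (C3) hold by construction, and (C2) holds by tameness. A violation of $bb'|b'b$ would give fitting triples $(c,W,W')$ and $(c',W',W)$. The view $W$ would then contain both $(c,+)$ and $(c,+)(c',+)(c,+)$, which is impossible. So the model is clean, and \eqref{eq:cut} completes the proof.
\end{proof}

For the other case, call a coded graph \emph{realizable} if for each $i\in\{1,\dots,N\}$ there are a model $T_i$ of $\Phi_0$ and a map $\psi_i$ from the vertices to $M$ with the following property. For every edge from $o$ to $o'$ with codeword $c$, the vertices $(\psi_i(o),+)$ and $(\psi_i(o'),-)$ are $c_i$-neighbours in $G(T_i)$. Subgraphs inherit both tameness and realizability.

The next lemma is the main step. A walk of length $t$ is likely to use only the letter $0$ in a given copy of $\Phi_0$. If the graph branches often, exponentially many walks therefore reach the same few vertices of that copy, and they continue from there with all letters in the expected proportions. This contradicts Lemma \ref{lem:tiles}(iii).

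\begin{lemma}\label{lem:paths}
Suppose that $\mathcal M$ does not halt. Every nonempty tame and realizable coded graph with minimum degree at least $2$ contains a path with $\ell$ interior vertices, all of degree $2$.
\end{lemma}
\begin{proof}
Suppose that there is no such path. Choose a random reduced walk $\gamma=(e_0,\dots,e_t)$ by taking a uniform dart $e_0$ and then continuing uniformly among the darts other than the reverse of the last one. The transition matrix is doubly stochastic, so each $e_j$ is uniform. A reduced walk of length $\ell+1\leq t$ is a path, so at least one of any $\ell$ consecutive steps offers a choice. Hence every value of $\gamma$ has conditional probability
\begin{equation}\label{eq:branch}
\Pr[\gamma\mid e_0]\leq2^{-k}=\eta.
\end{equation}

For a dart $e$ starting at $o$, let $c_i(e)$ be the $i$th letter of its codeword, and let $\xi_i(e)=(\psi_i(o),\text{sign of }e)$. On the vertices of $G(T_i)$ define
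\[
\mu_i(\xi)=\Pr[\xi_i(e_t)=\xi],\qquad \nu_{i,a}(\xi)=\Pr[\xi_i(e_t)=\xi\text{ and }c_i(e_t)=a].
\]
Reversing $e$ replaces $\xi_i(e)$ by its $c_i(e)$-neighbour. As $e_t$ is uniform, $\nu_{i,a}(\xi)=\nu_{i,a}(\xi a)$ for all $\xi$. Write $\|\cdot\|$ for the sum of absolute values. Lemma \ref{lem:tiles}(iii) and the triangle inequality give
\begin{equation}\label{eq:iso}
\delta\leq2\|\mu_i-\nu_{i,0}\|+2\sum_{a\neq0}\|\mu_i-\nu_{i,a}/\theta\|.
\end{equation}
We show that the average of the right side over $i$, denoted by $\E_i$, is smaller than $\delta$.

Fix $a\neq0$. For each value of $\gamma$ and each $j<t$, the codewords of $e_j$ and $e_t$ are unrelated. Since $\eta\leq\theta^2$, we obtain
\begin{align}
\E_i\Pr[c_i(e_j)\neq0]&\leq(d-1)\theta+\eta\leq d\theta&&(j\leq t),\label{eq:one}\\
\E_i\Pr[c_i(e_j)\neq0\text{ and }c_i(e_t)=a]&\leq(d-1)\theta^2+\eta\leq d\theta^2&&(j<t).\label{eq:two}
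\end{align}
In particular, $\E_i\|\mu_i-\nu_{i,0}\|\leq d\theta$.

The \emph{summary} of $\gamma$ consists of $e_0$, the sum $h$ of the signs of $e_0,\dots,e_{t-1}$, and the sign of $e_t$. There are at most $2(t+1)$ summaries with a given $e_0$. The rows of $T_i$ with letter $0$ define a partial injection $\iota_i:s(u)\mapsto s(v)$ on $M$. If $\gamma$ starts at $o$ and $c_i(e_j)=0$ for all $j<t$, then
\[
\xi_i(e_t)=\big(\iota_i^{\,h}(\psi_i(o)),\ \text{sign of }e_t\big).
\]
For arbitrary $\gamma$, let $\tilde\xi_i$ be the right side of this equation, or a fixed vertex if it is undefined. For each $i$, the vertex $\tilde\xi_i$ is a function of the summary. Define $\tilde\mu_i$ and $\tilde\nu_{i,a}$ as above, with $\tilde\xi_i$ in place of $\xi_i(e_t)$. By \eqref{eq:one} and \eqref{eq:two},
\[
\E_i\|\mu_i-\tilde\mu_i\|\leq2td\theta,\qquad \E_i\|\nu_{i,a}-\tilde\nu_{i,a}\|\leq2td\theta^2.
\]

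Let $\chi_\gamma(i)$ be $1-\theta$ if $c_i(e_t)=a$, and $-\theta$ otherwise. Grouping the walks by their summaries $S$, we get
\[
\|\tilde\nu_{i,a}-\theta\tilde\mu_i\|\leq\sum_{e_0}\Pr[e_0]\sum_{S\text{ with this }e_0}\ \Big|\sum_{\gamma\text{ with summary }S}\Pr[\gamma\mid e_0]\,\chi_\gamma(i)\Big|.
\]
Distinct walks $\gamma,\gamma'$ with the same $e_0$ have unrelated last codewords, so $|\E_i\,\chi_\gamma(i)\chi_{\gamma'}(i)|\leq\eta$. Together with \eqref{eq:branch} and $|\chi_\gamma|\leq1$, this shows that each innermost sum has mean square at most $2\eta$. Therefore
\[
\E_i\|\tilde\nu_{i,a}-\theta\tilde\mu_i\|\leq2(t+1)\sqrt{2\eta}.
\]
Averaging \eqref{eq:iso} and using \eqref{eq:k}, we reach the contradiction
\[
\delta\leq2d\Big(4td\theta+\frac{2(t+1)\sqrt{2\eta}}{\theta}\Big)\leq\frac\delta4+\frac\delta2.\qedhere
\]
\end{proof}

\begin{lemma}[Non-halting case]\label{lem:nonhalt}
If $\mathcal M$ does not halt, then every clean model of $\Phi$ satisfies $x|_{1/2+\varepsilon}\,y$.
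\end{lemma}
\begin{proof}
Let $T$ be a clean model. Let $H$ be the coded graph whose vertices are the tuples $s(x)$ and $s(y)$, and whose edges are the distinct triples $(s(x),c,s(y))$, where $s\in T$ has codeword $c$. By (C3), all rows leaving a vertex have the same first view, which we call its \emph{out-view}. All rows entering it have the same second view, its \emph{in-view}. A vertex is a \emph{junction} if it is both a tail and a head. We first compare the two views of a junction.

Take two junctions, with out-views $W_1,W_2$ and in-views $W'_1,W'_2$. By (C3), they differ in the position of $b_X$ exactly when $X\in\{W_1\}\triangle\{W_2\}$. This is also the position of $b'_X$, so $\{W_1\}\triangle\{W_2\}=\{W'_1\}\triangle\{W'_2\}$. Thus the set $\mathcal X=\{W_1\}\triangle\{W'_1\}$ is the same for all junctions.

Suppose that there is a junction and that $\mathcal X$ is nonempty. Then $\mathcal X$ has two elements and contains the out-view of every junction. No edge joins junctions with the same out-view, since its row would have $s(b)=s(b')$ by (C3). For $X\in\mathcal X$, let $U_X$ consist of the junctions with out-view $X$ and the vertices that are not heads. Every row is cut by one of these two sets, so $T\models x|_{1/2}\,y$.

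In the remaining case each vertex $o$ has a single view $W(o)$. By (C2), distinct darts from the same vertex have distinct labels. So distinct walks from a vertex have distinct labels, and in a reduced walk $(c,\pm)$ is never followed by $(c,\mp)$. Induction on the length shows that $W(o)$ contains the label of every reduced walk of length at most $t+1$ from $o$. Hence $H$ is tame. By (C1) it is realizable, with $\psi_i$ the projection to the common position of $u_i$ and $v_i$.

We claim that every subgraph of $H$, with directions ignored, has a homomorphism to the cycle $C_\ell$. Use induction on the number of vertices. By Lemma \ref{lem:paths}, a nonempty subgraph has a vertex of degree at most $1$, or a path with $\ell$ interior vertices of degree $2$. Delete this vertex or these $\ell$ vertices, and map the rest to $C_\ell$. The map extends, because $\ell$ is odd and so any two vertices of $C_\ell$ are joined by a walk of length exactly $\ell+1$.

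Finally, rotate an independent set of size $(\ell-1)/2$ in $C_\ell$ uniformly at random, and let $U$ be its preimage in $H$. A row is cut whenever its tail is in $U$, which has probability $\frac12-\frac1{2\ell}\geq\frac12-\varepsilon$.
\end{proof}

\section{The threshold}\label{sec:main}

The following definition covers proof systems without fixing a format for their rules.

\begin{definition}
Let $p\leq p'$. A \emph{$(p,p')$-calculus} is a recursively enumerable set $\mathcal C$ of triples $(\Sigma,x,y)$ such that, for every triple,
\[
\Sigma\models x|_p y\quad\Longrightarrow\quad(\Sigma,x,y)\in\mathcal C\quad\Longrightarrow\quad\Sigma\models x|_{p'}y.
\]
\end{definition}

Suppose that a sound proof system has a recursively enumerable derivability relation, and derives $x|_{p'}y$ from $\Sigma$ whenever $\Sigma\models x|_p y$. Then the triples with $\Sigma\vdash x|_{p'}y$ form a $(p,p')$-calculus. Completeness is the case $p=p'$.

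\begin{theorem}[Threshold]\label{thm:main}
Let $0<p\leq p'<1$ be rational.
\begin{enumerate}[label=(\roman*)]
\item If $p'\geq\min\{\frac{3p}2,\frac{1+p}2\}$, then there is a decidable $(p,p')$-calculus.
\item If $p'<\min\{\frac{3p}2,\frac{1+p}2\}$, then there is no $(p,p')$-calculus.
\end{enumerate}
Item (ii) remains true when $\Sigma$ is required to consist of exact dependence atoms, unary approximate constancy atoms and a single exclusion atom, which is exact if $p\leq\frac12$, and no variable is repeated within one side of an exclusion atom.
\end{theorem}
\begin{proof}
(i) Accept $(\Sigma,x,y)$ if the number $m$ of Theorem \ref{thm:upper} is at most $p$. This is a $(p,p')$-calculus because $f$ is increasing.

(ii) If $p\leq\frac12$, take a rational $\alpha$ slightly below $2p$ and put $\beta=0$. If $p>\frac12$, take a rational $\alpha$ slightly above $2(1-p)$ and put $\beta=1-\alpha$. In both cases we can ensure that $0<\alpha<1$, $\beta+\frac12\alpha<p$ and $\beta+\frac34\alpha>p'$. Choose a rational $0<\varepsilon<\frac14$ with
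\[
\alpha+\varepsilon<1,\qquad\beta+(\tfrac12+\varepsilon)(\alpha+\varepsilon)\leq p,\qquad\beta+(\tfrac34-2\varepsilon)\alpha\geq p'.
\]

Given a machine $\mathcal M$, compute $\Phi$, $x$ and $y$ as in Section \ref{sec:amp}, and let $K$ be the set of sorts. We do not know the frequencies of the sorts in the model of Lemma \ref{lem:halt}, so we try all of them up to rounding. Take an integer $n>|K|/\varepsilon$. Let $\mathcal Q$ be the finite set of vectors $(q_\tau)_{\tau\in K}$ of nonnegative multiples of $1/n$ with sum at most $\alpha+\varepsilon$.

If $\mathcal M$ does not halt, then Lemmas \ref{lem:nonhalt} and \ref{lem:sorts}(i) give $\Sigma(q,\beta)\models z_*x|_p\,z_*y$ for all $q\in\mathcal Q$. If $\mathcal M$ halts, take the model of Lemma \ref{lem:halt}, multiply the frequency of each sort by $\alpha$, and round up to a multiple of $1/n$. This gives a vector $q\in\mathcal Q$ for which $\Sigma(q,\beta)\not\models z_*x|_{p'}\,z_*y$, by Lemma \ref{lem:sorts}(ii).

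So if $\mathcal C$ is a $(p,p')$-calculus, then $\mathcal M$ does not halt exactly when $(\Sigma(q,\beta),z_*x,z_*y)\in\mathcal C$ for all $q\in\mathcal Q$. The non-halting machines would then be recursively enumerable, which they are not. The triples used here have the restricted form in the statement.
\end{proof}

Let $p^*(\Sigma,x,y)$ be the least real $p\in[0,1]$ with $\Sigma\models x|_p y$. It exists because, for each team, the approximations $p$ for which $x|_p y$ holds form a closed interval containing $1$.

\begin{corollary}
There is an algorithm that computes from $(\Sigma,x,y)$ a rational $r$ with $p^*\leq r\leq\frac32p^*$, and there is one that computes a rational $r$ with $|r-p^*|\leq\frac18$. Neither $\frac32$ nor $\frac18$ can be replaced by a smaller constant.
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} gives $m\leq p^*\leq f(m)$. Since $f(m)\leq\frac32m$ and $f(m)-m\leq\frac14$, we can output $f(m)$ and $\frac12(m+f(m))$, respectively. If a rational factor $1\leq c<\frac32$ were achievable, the triples with $r\leq\frac c2$ would form a $(\frac12,\frac c2)$-calculus. If a rational additive error $c<\frac18$ were achievable, the triples with $r\leq\frac12+c$ would form a $(\frac12,\frac12+2c)$-calculus. Both contradict Theorem \ref{thm:main}, as $f(\frac12)=\frac34$.
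\end{proof}

\section{Conclusion and directions for further research}

We determined the best accuracy with which approximate exclusion atoms can be effectively inferred from finite sets of approximate dependence and exclusion atoms. Counterexamples built from violating pairs, together with a random cut, already give the optimal worst-case guarantee at every rational approximation in $(0,1)$.

Our positive result is an algorithm. It would be useful to have a transparent set of rules with the same guarantee, which by Theorem \ref{thm:main} is the most that can be asked of an effective system for these consequences.

The lower bound uses approximate constancy atoms and dependence atoms of unbounded arity. It does not apply to assumption sets consisting only of exclusion atoms, or only of exact atoms, and it leaves open how the threshold depends on the arity. One can also look for the corresponding threshold for other downward closed consequences, where Lemma \ref{lem:quarter} is no longer available.

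\end{document}
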